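# Identification via Gaussian Multiple Access Channels with Noisy Feedback: The Capacity Region to Within a Constant Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noiseless feedback makes the identification capacity of the $K$-sender Gaussian multiple access channel infinite. We study the case in which each sender observes the past channel outputs through its own independent additive Gaussian noise. For vanishing error probabilities, we determine the identification capacity region to within $O(K\ln 2K)$ nats per sender, uniformly over all positive powers and noise variances. The region has a max-flow min-cut form and is attained, up to the gap, by deterministic encoders. The ordinary cut-set bound can be loose by an unbounded amount, and we prove a spectral converse that removes this loss. When the noise variances are fixed and all powers grow in proportion, we determine the region with vanishing gap. It is then a cube, in which every sender obtains the full beamforming gain and the combined precision of all feedback links.

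## I. Introduction

In identification (ID), the receiver tests whether one particular message was sent. Ahlswede and Dueck showed that the number of identities can grow doubly exponentially in the blocklength [1], and that feedback increases the growth rate by supplying common randomness [2]. Multiple access versions were studied without feedback in [3] and with noiseless feedback in [4].

For Gaussian channels, noiseless feedback makes the ID capacity infinite [5]. Zhao, Labidi, Boche, Jorswieck and Deppe [6] proved this for every sender of the $K$-sender Gaussian multiple access channel (K-GMAC), also with Gaussian states. Their scheme extracts arbitrarily many common bits from one real number, so it fails under any feedback noise. They point out that only bounds are known for noisy feedback.

These bounds are due to Ahlswede and Zhang [7] and concern one sender and finite alphabets. They were recently extended to joint identification and sensing in [8], which lists Gaussian and multiuser channels as directions for further work. The related problem of generating common randomness from a Gaussian source is treated in [9]. To our knowledge, no approximation of the ID capacity region of the K-GMAC with noisy feedback is known. For message transmission over this channel, see [10].

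We give such an approximation for independent Gaussian feedback noises, with a gap that depends only on $K$ (Theorem 6). We also give an asymptotically exact region for proportionally growing powers (Theorem 7). The results show three effects.

- Randomness reaches a sender through the other senders, so a sender can gain from a feedback link that is not its own.
- Feedback noise far above the channel noise can still give every sender the whole sum capacity at once, up to a constant.
- A precise feedback link is worth little if no well-informed sender has the power to reconcile its observations with the receiver. The cut-set bound misses this restriction.

The coding scheme combines the hashing of [2], the reconciliation of [7], [11], and the decoding of lattice sums [12] with the random-mapping argument of network coding [13], [14]. Common randomness in networks of independent discrete channels was studied in [15]. Our first converse is based on channel resolvability [16], as is the upper bound in [7]. The second counts the singular values of an operator through its powers, a device we take from the analysis of graphs in [17]. Its main new ingredient is Lemma 12, which limits how strongly feedback encoders can react to a small perturbation of the output.

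*Outline:* Section II collects three known tools. Section III gives the model and the results, Section IV the proofs, and Section V a discussion.

## II. Preliminaries

Logarithms are natural, $C(x)=\frac12\ln(1+x)$, and $x^{\pm}=\max\{\pm x,0\}$. We write $\phi_v$ for the density of $\mathcal N(0,vI_n)$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

**Lemma 1** (Rogers [18]). *For every $n$ and $d>0$ there is a lattice in $\mathbb R^n$ with minimum distance at least $d$ and covering radius at most $3d/2$.*

The ball of radius $\varrho$ about the origin contains at least $\max\{1,(\varrho/3d)^n\}$ points of this lattice. Indeed, the balls of radius $3d/2$ about these points cover the ball of radius $\varrho-3d/2$.

**Lemma 2** (Wyner–Ziv coding [19], [11]). *Let $(\Theta,\Theta_1,\Theta_2)$ be jointly Gaussian, let $v>0$, and let*
$$0\le c<C(\operatorname{Var}\Theta/v),\qquad \rho>\max_{i=1,2}C(\operatorname{Var}(\Theta|\Theta_i)/v).$$
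*Take $m$ independent copies of the triple, with $m$ large. There is a finite-valued key, depending on $\Theta^m$ and independent auxiliary randomness, whose point probabilities are at most $e^{-mc}$. There is also a message of rate $\rho$, computed from $\Theta^m$, which together with either $\Theta_1^m$ or $\Theta_2^m$ determines the key with probability tending to one.*

This is the Wyner–Ziv code whose test channel adds Gaussian noise of variance $v$. The key is the index of a codeword jointly typical with $\Theta^m$, and a given codeword has this property with probability at most $e^{-mc}$. If no codeword has it, the key is drawn uniformly from a separate large set. That case counts as an error.

**Lemma 3** (Hypercontractivity [20], [21]). *Let the coordinate pairs of the vectors $G,G'$ be i.i.d. and jointly Gaussian, with squared correlation at most $\rho^2$. Then, for every random variable $F$,*
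$$I(G,G';F)\ge \tfrac12 I(G;F)+\tfrac1{1+\rho^2}I(G';F).$$

This follows from Nelson's inequality $\mathbb E\,u(G)w(G')\le\|u\|_2\|w\|_{1+\rho^2}$ and the Donsker–Varadhan formula.

## III. System Model and Main Results

Let $\mathcal K=\{1,\dots,K\}$. At time $t$ the receiver observes $Y_t$ and sender $k$ observes $F_{k,t}$, where
$$Y_t=\sum_{k\in\mathcal K}X_{k,t}+Z_t,\qquad F_{k,t}=Y_t+Z_{k,t}.$$
All noise variables are independent, with $Z_t\sim\mathcal N(0,1)$ and $Z_{k,t}\sim\mathcal N(0,\nu_k)$. Sender $k$ has power $P_k$. Throughout, $0<P_k,\nu_k<\infty$. A forward noise variance $\sigma^2$ is covered by dividing all $P_k$ and $\nu_k$ by $\sigma^2$. Symbols without a time index denote whole sequences.

**Definition 4.** An $(n,\boldsymbol N,\lambda)$ ID code consists of encoders
$$X_{k,t}=f^t_{k,i_k}(W_k,F_k^{t-1}),\qquad i_k\in\{1,\dots,N_k\},$$
and a set $\mathcal D_{\boldsymbol i}\subset\mathbb R^n$ for each identity tuple $\boldsymbol i$. The private seeds $W_k$ are independent of each other and of the noises, and $\sum_tX_{k,t}^2\le nP_k$ always holds. When $\boldsymbol i$ is sent, we require
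$$\Pr[Y\notin\mathcal D_{\boldsymbol i}]\le\lambda,\qquad \Pr[Y\in\mathcal D_{\boldsymbol i'}]\le\lambda\quad\text{for all }\boldsymbol i'\ne\boldsymbol i .$$
The code is *deterministic* if it uses no seeds.

**Definition 5.** A tuple $\boldsymbol R\ge0$ is achievable if, for every $\lambda>0$ and all large $n$, there is such a code with $N_k=\lceil\exp(e^{nR_k})\rceil$. The closure of the set of achievable tuples is $\mathcal C$. The corresponding region for deterministic codes is $\mathcal C_{\rm det}\subset\mathcal C$.

For $A\subset\mathcal K$, write $r(A)=\sum_{j\in A}r_j$ for any vector $r$, and put
$$\bar P(A)=\Big(\sum_{j\in A}\sqrt{P_j}\Big)^2,\qquad \bar P=\bar P(\mathcal K),\qquad \nu_A=\min_{j\in A}\nu_j .$$
Note that $P(A)\le\bar P(A)\le KP(A)$. The transmission region without feedback is the polymatroid
$$\mathcal M=\{r\ge0:\ r(A)\le C(P(A))\text{ for all }A\subset\mathcal K\}.$$
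Define
$$\gamma(\nu)=\max_{j\in\mathcal K}\frac{\min\{P_j,1\}}{\nu_j+\nu},\qquad 
\psi(A)=C\Big(\frac{P(A^c)}{1+\nu_A}\Big)+C(\gamma(\nu_A)),$$
$$\mathcal R=\bigcup_{r\in\mathcal M}\Big\{\boldsymbol R\ge0:\ R_k\le\min_{A\ni k}\,[\,r(A)+\psi(A)\,]\ \text{ for all }k\Big\}.$$

**Theorem 6.** *There is an absolute constant $c_0$ such that, with $\Delta=c_0K\ln(2K)$, the following hold for all $K$ and all positive powers and noise variances.*

*(a) If $\boldsymbol R\in\mathcal R$, then $((R_k-\Delta)^+)_k\in\mathcal C_{\rm det}$.*

*(b) If $\boldsymbol R\in\mathcal C$, then $((R_k-\Delta)^+)_k\in\mathcal R$.*

The three terms of a cut $A$ correspond to three sources of randomness. The first is generated inside $A$ and decoded by the receiver. The second enters $A$ from the other senders. The third is the part of the channel noise on which $A$ and the receiver can agree.

**Theorem 7.** *Let*
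$$C^*=C(\bar P)+C\Big(\sum_{j\in\mathcal K}\frac1{\nu_j}\Big).$$
*For all parameters, $\mathcal C\subset[0,C^*]^K$. If $K$ and the $\nu_j$ are fixed and $P_j=\alpha_jP$ with fixed $\alpha_j>0$, then $[0,C^*-o(1)]^K\subset\mathcal C_{\rm det}$ as $P\to\infty$.*

**Corollary 8.** *If all $P_k=P$ and all $\nu_k=\nu$, the largest common rate is within $O(K\ln 2K)$ of*
$$\min\Big\{\frac{C(P)}K+C\Big(\frac P{1+\nu}\Big),\ C(P)\Big\}+C\Big(\frac{\min\{P,1\}}{\nu}\Big).$$

Indeed, by symmetry and concavity $r_j=C(KP)/K$ is optimal in $\mathcal R$. Up to $O(\ln 2K)$, the minimum cut is then $\{k\}$ or $\mathcal K$.

**Remark.** Our codes also answer the $K$ questions "is $i_k=i_k'$?" separately, each with error at most $\lambda$. The results cover the state-dependent model of [6] when the states are independent of the noises and unknown to all terminals. One subtracts the mean of the state sum and adds its variance to that of $Z_t$.

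## IV. Proof

### A. From Common Randomness to Identification

The *collision probability* of a finite-valued random variable $\Gamma$ is $\sum_u\Pr[\Gamma=u]^2$.

**Lemma 9.** *Suppose that for all large $n$ there are strategies of length $n$ that meet the power constraints, use finite uniform seeds, and do not depend on the identities. Suppose that for each $k$ there is a finite-valued $\Gamma_k$ with collision probability at most $e^{-n(R_k-o(1))}$, which sender $k$ and the receiver both find with probability tending to one. Then $\boldsymbol R\in\mathcal C_{\rm det}$.*

*Proof.* Give each identity $i$ of sender $k$ an independent, uniformly random map $h_{k,i}$ from the range of $\Gamma_k$ to a set of size $\lceil4/\lambda\rceil$. By Hoeffding's inequality, a given pair $i\ne i'$ violates
$$\Pr[h_{k,i}(\Gamma_k)=h_{k,i'}(\Gamma_k)]\le\lambda/2$$
with probability at most $\exp(-\lambda^2e^{n(R_k-o(1))}/8)$. At any rate below $R_k$, a union bound gives maps for which no pair violates it.

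After running the strategies, the senders transmit their hash values in turn, using a bounded number of symbols and with total error at most $\lambda/4$. The receiver compares each value with the hash of the identity being tested. A sender of rate zero transmits its identity instead.

To remove the seeds, prepend one silent channel use. The vector $(F_{k,1})_k$ has a density. Hence, for any integers $M_k$, the vector $(\lfloor LF_{k,1}\rfloor\bmod M_k)_k$ tends in total variation to the uniform distribution as $L\to\infty$. It is independent of all later noise and can replace the seeds. ∎

### B. Proof of Theorem 6(a)

Fix $r\in\mathcal M$ and order the senders so that $P_1\le\dots\le P_K$. We use $M+2$ epochs, each consisting of $B>K$ blocks of length $n$. We let $n\to\infty$ first, and then $B,M\to\infty$.

*1) Layers.* Let $1=s_0<\dots<s_m$ be the distinct numbers in $[1,\infty)$ among $1$, the $P_j$ and the $\nu_j$. Then $m\le2K$. Sender $j$ *writes* on layer $\ell\in\{1,\dots,m\}$ if $s_\ell\le P_j$, and *reads* it if $\nu_j\le s_{\ell-1}$. The receiver reads every layer.

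Take the lattice of Lemma 1 with $d=8\sqrt{ns_{\ell-1}}$, and let $\mathcal B_\ell$ be the set of its points of norm at most $\sqrt{ns_\ell}/(4K^2)$. Then
$$|\mathcal B_\ell|\ge e^{n\beta_\ell},\qquad \beta_\ell=\Big[\tfrac12\ln\frac{s_\ell}{s_{\ell-1}}-\ln(96K^2)\Big]^+ .$$

In each block, sender $j$ transmits the sum of one point from each layer it writes on and a *base signal* of norm at most $\frac12\sqrt{n\min\{P_j,1\}}$. The total norm is at most $\sqrt{nP_j}$. The sum of all base signals will have norm at most $\frac12\sqrt n$.

Consider a terminal that reads layer $\ell$ and has removed all higher layers. The lower layers and the base signals together have norm at most $\sqrt{ns_{\ell-1}}$. The noise has variance at most $2s_{\ell-1}$, so its norm is at most $2\sqrt{ns_{\ell-1}}$ with probability tending to one. The total is less than $d/2$. Working downwards, each terminal therefore recovers the exact sum of the points on every layer it reads.

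Let $\omega(A)$ be the sum of $\beta_\ell$ over the layers written on by some member of $A$. Let $\kappa(A)$ be the sum over the layers written on by some member of $A^c$ and read by some member of $A$. Put $\Delta_1=2K\ln(96K^2)+\ln(1+K)$. Telescoping gives, for nonempty $A$,
$$\omega(A)>C(P(A))-\Delta_1,\qquad \kappa(A)\ge C\Big(\frac{P(A^c)}{1+\nu_A}\Big)-\Delta_1. \tag{1}$$

*2) Keys from the channel noise.* If $\gamma(\nu_k)\le1$, sender $k$ gets a constant key and we put $c_k=0$. Otherwise, let $j=j(k)$ attain the maximum in $\gamma(\nu_k)$, and put $p=\min\{P_j,1\}$. Then $\nu_j+\nu_k<1$, so senders $j$ and $k$ read all layers.

Divide each block into $K$ equal slots. In slot $k$, sender $j(k)$ uses as its base signal a Gaussian channel code of power $p/4$ designed for noise variance $2$. Since $C(p/8)\ge p/18$, this code can carry $p/(20K)$ nats per symbol of the block. The receiver and all senders $l$ with $\nu_l\le1$ decode every slot. They then know the whole transmitted signal. Hence the receiver recovers $Z$, and each such sender recovers $Z+Z_l$.

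Apply Lemma 2 to the noise of one epoch, with
$$\Theta=Z+Z_j,\qquad\Theta_1=Z,\qquad\Theta_2=Z+Z_k,\qquad v=20K/\gamma(\nu_k).$$
The threshold for the message rate is at most $(\nu_j+\nu_k)/(2v)=p/(40K)$, so the message fits into slot $k$ during the next epoch. Sender $k$ and the receiver obtain a key of rate $c_k=C(\gamma(\nu_k)/20K)$. In both cases,
$$c_k\ge C(\gamma(\nu_k))-\tfrac12\ln(20K). \tag{2}$$
Keys made from the noise of epoch $e$ are used in epoch $e+2$. Keys of different senders may be dependent.

*3) Mixing.* Define $r'$ by its partial sums,
$$r'(\{1,\dots,j\})=\big(r(\{1,\dots,j\})-\Delta_1\big)^+.$$
Then $0\le r'\le r$, and $r'(A)\ge r(A)-\Delta_1$ for all $A$. Since $\omega(A)=\omega(\{1,\dots,\max A\})$, inequality (1) gives
$$r'(A)<\omega(A)\quad\text{whenever }r'(A)>0. \tag{3}$$

In the first two epochs, all layers carry zero. In each later epoch, sender $j$ draws a fresh uniform message from a set of size $\lceil e^{nBr'_j}\rceil$. Its *state* initially consists of this message and its key. After each block, it appends the sums on the layers it reads.

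On each layer it writes on, a sender transmits a table entry indexed by the sender, epoch, block, layer and current state. All entries are independent and uniform on the respective $\mathcal B_\ell$. Let $\Gamma_k$ be the list of the final states of sender $k$ in these $M$ epochs.

We analyze the ideal run, in which all sums and keys are correct. The actual run agrees with it with probability tending to one, for every choice of tables. In the ideal run, the $M$ epochs are independent.

*4) The receiver learns all states.* It knows the sums and keys, and searches for the message tuple that reproduces the sums. Consider a candidate that is wrong exactly on $A$. Its states for the senders in $A$ differ from the true states in every block. Given the true run, the corresponding table entries are thus independent and uniform. The candidate reproduces all sums with probability at most $e^{-nB\omega(A)}$.

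There are at most $e^{nBr'(A)}$ such candidates, and none if $r'(A)=0$. By (3), the average error probability vanishes.

*5) Collision probability.* Put
$$a(A)=r'(A)+\max_{j\in A}c_j,\qquad m_k=\min_{A\ni k}[a(A)+\kappa(A)].$$
Run one epoch twice, with the same tables but independent messages and keys. Let $A_b$ be the set of senders whose two states agree before block $b$. States are only extended, so $A_1\supset\dots\supset A_{B+1}$. There are at most $(B+2)^K$ such chains.

Fix a chain with $k\in A_{B+1}$. The initial states agree on $A_1$ with probability at most
$$e^{-nBa(A_1)}\le\prod_{b=1}^Be^{-na(A_b)}.$$
Suppose $A_{b+1}=A_b$. Then the two sums must agree on every layer counted in $\kappa(A_b)$. Each such layer has a writer outside $A_b$, who uses two different, independent table entries. Given the past, agreement on all these layers has probability at most $e^{-n\kappa(A_b)}$.

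At least $B-K$ blocks satisfy $A_{b+1}=A_b$. Hence the collision probability of $\Gamma_k$, averaged over the tables, is at most
$$\big((B+2)^Ke^{-n(B-K)m_k}\big)^M .$$
By Markov's inequality, one choice of tables meets these $K$ bounds and the error bound of step 4, each up to a factor $K+2$. Lemma 9 gives the rates $\frac{M(B-K)}{(M+2)B}m_k$, which tend to $m_k$. By (1) and (2),
$$m_k\ge\min_{A\ni k}[r(A)+\psi(A)]-2\Delta_1-\tfrac12\ln(20K). \qquad∎$$

### C. The Cut-Set Bound

Both converses use the following representation. Fix a code, a sender $k$, and the identities of the other senders. Index laws by the identity $i$ of sender $k$, and let the extra index $0$ mean that sender $k$ is silent. Split $Z=Z'+Z''$ into independent Gaussian parts with variances $\delta$ and $1-\delta$, where $0<\delta<1$. Set
$$U=X_k+Z',\qquad V=(U,F_k),\qquad \Omega_j=(W_j,Z_j).$$
Let $\mu_i$ and $p_i$ be the densities of $V$ and $Y$.

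Each $X_j$ is a strictly causal function of $Y$ and $\Omega_j$. Given $W_k$ and $(\Omega_j)_{j\ne k}$, the density of $(U,F_k,Y)$ at $(u,f,y)$ is therefore
$$\phi_\delta(u-x)\;\phi_{1-\delta}\Big(y-u-\sum_{j\ne k}X_j(\Omega_j,y)\Big)\;\phi_{\nu_k}(f-y),$$
where $x=f_{k,i}(W_k,f)$. Hence the likelihood ratio of $(V,Y)$ under $i$ against $0$ is
$$g_i(u,f)=\mathbb E_{W_k}\exp\big((\langle x,u\rangle-\|x\|^2/2)/\delta\big).$$
It depends on $V$ only. So the conditional density $T(y|v)$ of $Y$ given $V$ is the same for all $i$, and $\mu_i=g_i\mu_0$.

Under law $0$ we have $U=Z'$, and $x$ is predictable. Thus $\exp((2\langle x,U\rangle-2\|x\|^2)/\delta)$ has mean one. Jensen's inequality and $\|x\|^2\le nP_k$ give
$$D(\mu_i\|\mu_0)\le\ln\mathbb E_0\,g_i^2\le nP_k/\delta. \tag{4}$$
Finally, the error constraints imply
$$\int\min\{p_i,p_{i'}\}\le2\lambda\qquad\text{for distinct identities } i,i'. \tag{5}$$

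**Lemma 10.** *Let $\iota_i=\ln[T(Y|V)/p_i(Y)]$, and let $\mathcal I$ be the set of identities with $\Pr_i[\iota_i\le a]\ge\eta$. If $\lambda\le\eta^2/16$, then*
$$\ln|\mathcal I|\le 2mnP_k/\delta+\ln(32/\eta^2),\qquad m=\lceil16e^a/\eta^2\rceil .$$

*Proof.* For $i\in\mathcal I$, draw $V_1,\dots,V_m$ independently from $\mu_i$, and put $\hat p=\frac1m\sum_lT(\cdot|V_l)$. Let $\hat p'$ be the same average with each term restricted to $\{\iota_i\le a\}$.

The mean of $\hat p'$ is a function $p_i'\le p_i$ of mass at least $\eta$, and $\operatorname{Var}\hat p'(y)\le e^ap_i(y)^2/m$. So $\mathbb E\|\hat p'-p_i'\|_1\le\eta/4$. With probability at least $1/2$, the identity $i$ therefore belongs to the list
$$\mathcal L=\Big\{i':\int\min\{\hat p,p_{i'}\}\ge\eta/2\Big\}.$$

Put $w_{i'}=\min\{1,p_{i'}/\hat p\}$. By Cauchy–Schwarz and (5),
$$(|\mathcal L|\eta/2)^2\le\int\Big(\sum_{i'\in\mathcal L}w_{i'}\Big)^2\hat p\le|\mathcal L|+2\lambda|\mathcal L|^2 .$$
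Hence $|\mathcal L|\le8/\eta^2$. Now take $i$ uniform on $\mathcal I$. By Fano's inequality for lists, its mutual information with the samples is at least $\frac12\ln(\eta^2|\mathcal I|/8)-\ln2$. By (4), it is at most $mnP_k/\delta$. ∎

**Proposition 11.** *If $\boldsymbol R\in\mathcal C$, there is $r\ge0$ such that, for all $A\subset\mathcal K$ and $k\in A$,*
$$r(A)\le C(\bar P(A)),\qquad R_k\le r(A)+C\Big((1+\bar P(A^c))\sum_{j\in A}\frac1{\nu_j}\Big). \tag{6}$$

*Proof.* The set described by (6) is closed, so assume that $\boldsymbol R$ is achievable. Fix $\delta$. Suppose that $R_k>2\delta$ and $I_i(V;Y)\le n(R_k-2\delta)$. Since $\mathbb E_i\iota_i^-\le1$, Markov's inequality gives, for large $n$,
$$\Pr_i[\iota_i\le n(R_k-\delta)]\ge\delta/(2R_k).$$
For small enough $\lambda$, Lemma 10 shows that such identities form a vanishing fraction of the $N_k$ identities. This holds uniformly in the identities of the other senders. Hence one tuple $\boldsymbol i$ satisfies
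$$I(X_k+Z',F_k;Y)\ge n(R_k-2\delta)\quad\text{for all }k. \tag{7}$$

For this tuple, put $r_j=\frac1nI(\Omega_j;Y|\Omega_1,\dots,\Omega_{j-1})$. The $\Omega_j$ are independent, so
$$I(\Omega_A;Y)\le nr(A)\le I(\Omega_A;Y|\Omega_{A^c})\le nC(\bar P(A)).$$
The last step holds because $\Omega_{A^c}$ and $Y^{t-1}$ determine the inputs of $A^c$ at time $t$.

For $k\in A$, the pair $(X_k+Z',F_k)$ is a function of $(W_A,F_A,Z')$. Moreover,
$$I(Z';Y|W_A,F_A)\le I(Z';Z,\Omega_{\mathcal K})=-\tfrac n2\ln(1-\delta),$$
and
$$\begin{aligned}I(W_A,F_A;Y)&=I(W_A;Y)+h(F_A|W_A)-h(Z_A|W_A,Y)\\&=I(\Omega_A;Y)+h(F_A|W_A)-h(Z_A).\end{aligned}$$
Given $(W_A,F_A^{t-1})$, the inputs of $A$ at time $t$ are known. Subtracting them from $F_{A,t}$ leaves $Z_{A,t}$ plus the common term $Z_t+\sum_{j\notin A}X_{j,t}$. The Gaussian entropy bound and concavity give
$$h(F_A|W_A)-h(Z_A)\le nC\Big((1+\bar P(A^c))\sum_{j\in A}1/\nu_j\Big).$$
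Combine these estimates with (7), let $\delta\to0$, and pass to a convergent subsequence of the bounded vectors $r$. ∎

### D. A Bound Below the Noise Level

In this subsection $P_k\le1$ and $\nu:=\nu_k\le1$. We use the representation above with $\delta=1/2$. Put $\varepsilon=\nu(1+\gamma(\nu))$. Then
$$\nu\le\varepsilon,\qquad P_k\le2\varepsilon,\qquad \min\{P_j,1\}\frac{\nu}{\nu+\nu_j}\le\varepsilon\quad\text{for all }j. \tag{8}$$

**Lemma 12.** *If $\varepsilon\le1/2$, then $I_i(Z_k;V)\le L_0n\varepsilon$ for every identity $i$, where $L_0=2\cdot4^KK^2$.*

*Proof.* Write $F=F_k$ and $\tilde Z_j=Z_j-Z_k$, so that $F_j=F+\tilde Z_j$. Divide the senders $j\ne k$ into three classes, and use (8) in each.

- *Strong:* $P_j>1$. Then $\nu/\nu_j\le2\varepsilon$.
- *Middle:* $P_j\le1$ and $\nu_j\ge\nu$. Then $\rho_j^2:=\nu/(\nu+\nu_j)\le1/2$ and $\rho_j^2P_j\le\varepsilon$.
- *Quiet:* $P_j\le1$ and $\nu_j<\nu$. Then $P_j\le2\varepsilon$.

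Let $\mathcal F_0$ consist of all seeds, $Z'$, and the $\tilde Z_j$ of the strong senders. Enumerate the $m\le K-1$ middle senders. Obtain $\mathcal F_l$ from $\mathcal F_{l-1}$ by adding the $\tilde Z_j$ of the $l$-th middle sender. Put $x_l=I(Z_k;F|\mathcal F_l)$. Since $V$ is a function of $(F,\mathcal F_0)$,
$$I(Z_k;V)\le nC\Big(\sum_{j\text{ strong}}\nu/\nu_j\Big)+x_0\le Kn\varepsilon+x_0. \tag{9}$$

Let $j$ be the $l$-th middle sender, and put $w=I(Z_j;F|Z_k,\mathcal F_{l-1})$. The chain rule gives
$$I(Z_k,\tilde Z_j;F|\mathcal F_{l-1})=x_{l-1}+w=I(\tilde Z_j;F|\mathcal F_{l-1})+x_l .$$
This quantity is finite, being at most $h(F)-h(Z'')$. Given $\mathcal F_{l-1}$, the pair $(Z_k,\tilde Z_j)$ is Gaussian. After centering, its coordinate pairs are i.i.d. with squared correlation at most $\rho_j^2$. Lemma 3 yields
$$x_{l-1}+w\ge\frac{x_{l-1}}2+\frac{x_{l-1}+w-x_l}{1+\rho_j^2}.$$
Since $\rho_j^2\le1/2$, this implies $x_{l-1}\le4(x_l+\rho_j^2w)$.

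To bound $w$, let $\Xi$ consist of all seeds, $Z'$, and all feedback noises except $Z_j$. It is independent of $Z_j$ and determines $(Z_k,\mathcal F_{l-1})$. Given $\Xi$ and $Y^{t-1}$, the output $Y_t$ is a known quantity plus $X_{j,t}+Z''_t$. Therefore
$$w\le I(Z_j;Y|\Xi)\le\sum_tC(2\mathbb EX_{j,t}^2)\le nP_j ,$$
and so
$$x_{l-1}\le4x_l+4n\varepsilon. \tag{10}$$

Finally, given $\mathcal F_m$ and $F^{t-1}$, the symbol $F_t$ is a known quantity plus $\sum_{j\text{ quiet}}X_{j,t}+Z_{k,t}+Z''_t$. Hence
$$x_m\le h(F|\mathcal F_m)-h(Z'')\le n\big(\bar P(\text{quiet})+\nu\big)\le2K^2n\varepsilon .$$
Iterating (10) gives $x_0\le4^KK^2n\varepsilon$, and (9) completes the proof. ∎

**Proposition 13.** *If $\boldsymbol R\in\mathcal C$, $P_k\le1$ and $\nu_k\le1$, then*
$$R_k\le C(\bar P)+C(\gamma(\nu_k))+O(K).$$

*Proof.* Put $L=L_0+9$, so that $\ln L=O(K)$. If $L\varepsilon>1$, then $1/\nu<L(1+\gamma(\nu))$, and the claim follows from (6) with $A=\{k\}$. So assume $L\varepsilon\le1$, and consider a code with $\lambda\le1/8$ and $n$ large.

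*1) A good event.* Let $\pi_i$ be the density of $(Y,U)$. Under law $0$, the noise $Z_k$ is independent of $(Y,U)$, so the joint density is $\pi_0(y,u)\phi_\nu(f-y)$. Define
$$\xi=\ln\frac{\pi_0(Y,U)}{\mu_0(U,F_k)} .$$
By (4), and since $h_i(Y,U)\ge h_i(Y,U|Z_k)=h_i(V|Z_k)$,
$$\begin{aligned}\mathbb E_i\xi&=h_i(V)-h_i(Y,U)+D(\mu_i\|\mu_0)-D(\pi_i\|\pi_0)\\&\le I_i(Z_k;V)+2nP_k .\end{aligned}$$
Also $\mathbb E_0e^{-\xi}=1$, so the Donsker–Varadhan inequality gives $\mathbb E_i\xi^-\le2nP_k+\ln2$. Lemma 12 and (8) now give $\mathbb E_i\xi^+\le Ln\varepsilon$.

Put $a=16Ln\varepsilon$. By Markov's inequality, the event
$$\mathcal G=\{\xi\le a,\ \|Y\|^2\le16n(1+\bar P)\}$$
has probability at least $7/8$ under every identity. The event itself does not depend on $i$.

*2) One operator for all identities.* Define the contraction $\mathsf H:L^2(\mu_0)\to L^2(p_0)$ by
$$(\mathsf Hg)(y)=\mathbb E_0[g(V)\mathbf 1_{\mathcal G}\mid Y=y].$$
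The function $p_0\,\mathsf Hg_i$ is at most $p_i$ and has mass at least $7/8$. By (5), $\|p_i-p_{i'}\|_1\ge3/2$. Together with (4), this gives
$$\|\mathsf Hg_i-\mathsf Hg_{i'}\|_2\ge1\quad(i\ne i'),\qquad \|g_i\|_2\le e^{nP_k}. \tag{11}$$

*3) Counting singular values.* With respect to Lebesgue measure, $\mathsf H\mathsf H^*$ has the kernel
$$\mathsf M(y,y')=\iint\pi_0(u|y)\,\phi_\nu(f-y)\,\frac{\pi_0(y',u)}{\mu_0(u,f)}\,\phi_\nu(f-y')\,\mathbf 1_{\mathcal G}(y,u,f)\,\mathbf 1_{\mathcal G}(y',u,f)\,du\,df .$$
The fraction is at most $e^a$ on $\mathcal G$, so $\mathsf M(y,y')\le e^a\phi_{2\nu}(y-y')$. The kernel vanishes unless $y$ lies in the ball of radius $\sqrt{16n(1+\bar P)}$, whose volume is at most $(32\pi e(1+\bar P))^{n/2}$.

The kernel $\mathsf M_\tau$ of $(\mathsf H\mathsf H^*)^\tau$ is consequently at most $e^{a\tau}\phi_{2\tau\nu}(y-y')$, and it vanishes for $y$ outside the same ball. Self-adjointness and $\int\phi_v^2=(4\pi v)^{-n/2}$ give
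$$\|(\mathsf H\mathsf H^*)^\tau\|_{\rm HS}^2=\iint \mathsf M_\tau(y,y')\mathsf M_\tau(y',y)\,dy\,dy'\le e^{2a\tau}\Big(\frac{4e(1+\bar P)}{\tau\nu}\Big)^{n/2}.$$
In particular, $\mathsf H$ is compact. Let $d$ be the number of its singular values that are at least $e^{-nP_k}/4$. The left side above is at least $d\,(e^{-nP_k}/4)^{4\tau}$.

Choose $\tau=\lceil1/(L\varepsilon)\rceil\le2/(L\varepsilon)$. Then $2a\tau\le64n$, $4\tau P_k\le1$, and $1/(\tau\nu)\le L(1+\gamma(\nu))$. Therefore
$$\tfrac1n\ln d\le C(\bar P)+C(\gamma(\nu))+\tfrac12\ln L+67+o(1).$$

*4) Packing.* Project the vectors $\mathsf Hg_i$ onto the span of the corresponding $d$ singular vectors. By (11), each vector moves by at most $1/4$. The projections are thus $1/2$-separated and lie in a $d$-dimensional ball of radius $e^{nP_k}$. Comparing volumes gives $N_k\le(1+4e^{nP_k})^d$. Hence $\ln\ln N_k\le\ln d+o(n)$, which proves the claim. ∎

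### E. Proof of Theorem 6(b)

Take $r$ from Proposition 11. Since $C(\bar P(A))\le C(P(A))+\frac12\ln K$, the vector $((r_j-\frac12\ln K)^+)_j$ lies in $\mathcal M$. Increase it to a point $r^*\in\mathcal M$ with $r^*(\mathcal K)=C(P(\mathcal K))$. It suffices to show that, for all $k\in A$,
$$R_k\le r^*(A)+\psi(A)+O(K\ln2K). \tag{12}$$

Suppose first that $P_k\le1$ and $\nu_k\le1$. Then $\nu_A\le\nu_k\le1$, so $\gamma(\nu_k)\le\gamma(\nu_A)$ and
$$C(P(\mathcal K))=r^*(A)+r^*(A^c)\le r^*(A)+C\Big(\frac{P(A^c)}{1+\nu_A}\Big)+\tfrac12\ln2 .$$
Proposition 13 now gives (12).

Otherwise, apply (6) to $A'=\{k\}\cup\{j\in A:P_j>1\}$. Put $\nu'=\nu_{A'}$ and $\Pi=P(A^c)$. Since $P(A'^c)\le\Pi+K$, we obtain
$$R_k\le r^*(A)+C\Big(\frac{1+\Pi}{\nu'}\Big)+O(K\ln2K).$$
We claim that
$$1+\frac{1+\Pi}{\nu'}\le8\Big(1+\frac\Pi{1+\nu'}\Big)\big(1+\gamma(\nu')\big).$$
If $\nu'>1$, the left side is at most $2+2\Pi/(1+\nu')$. If $\nu'\le1$, then $\nu'$ is attained by a sender with power above $1$, because the first case is excluded. Then $\gamma(\nu')\ge1/(2\nu')$, while the left side is at most $2(1+\Pi)/\nu'$. The claim follows in both cases.

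The right side of the claim decreases in $\nu'$, and $\nu'\ge\nu_A$. This proves (12). ∎

### F. Proof of Theorem 7

The upper bound is (6) with $A=\mathcal K$. For the lower bound we use the block-Markov scheme of Cover–Leung and Carleial [22], [23], and place quantized noise in the messages.

Fix $\theta\in(0,1/4)$. Choose a scalar quantizer with $q$ values such that the quantizations $\hat Z_j$ of $Z+Z_j$ satisfy, per symbol,
$$I(\hat Z_{\mathcal K};Z)\ge C\Big(\sum_j1/\nu_j\Big)-\theta .$$
Define $r$ and $\rho_0$, both positive for large $P$, by
$$Kr=C((1-2\theta)\bar P)-H(\hat Z_{\mathcal K}|Z)-\theta,\qquad \rho_0=C\Big(\frac{(1-2\theta)\bar P}{1+\theta P(\mathcal K)}\Big)-\frac\theta2 .$$
Since $r\le\frac1{2K}\ln P$ plus a term bounded in $P$, for large $P$ we have
$$|A|(r+\ln q)<C\Big(\frac{\theta P(A)}{1+\max_j\nu_j}\Big)\quad\text{whenever }1\le|A|\le K-1. \tag{13}$$

*Encoding.* Use $B+1$ blocks of length $n$, with independent random codebooks and binnings. In block $b\le B$, the message of sender $j$ consists of a fresh uniform part of rate $r$ and the sequence $\hat Z_j$ of block $b-1$. The message tuple of each block is randomly binned at rate $\rho_0$. Undefined items in the first and last block are set to constants.

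Sender $j$ transmits the sum of two Gaussian codewords. The first has power $\theta P_j$ and encodes its own message. The second is a common unit-power codeword, scaled by $\sqrt{(1-2\theta)P_j}$, which encodes the bin of the previous block's message tuple. A sender about to exceed its energy budget falls silent, an event of vanishing probability.

*Decoding at the senders.* Each sender subtracts the common signal and its own signal. By (13), it can decode the other $K-1$ messages. It then knows the next bin and can compute its $\hat Z_j$ for the current block.

*Decoding at the receiver.* By induction, the receiver knows the messages and the noise $Z$ of block $b-1$. It decodes the bin of block $b$ from block $b+1$, treating the individual codewords as noise. This succeeds by the choice of $\rho_0$. It then looks for a message tuple of block $b$ with three properties:

- it lies in the decoded bin;
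- its quantized sequences are conditionally typical given the noise of block $b-1$;
- its codewords are jointly typical with the output of block $b$, after removal of the common signal.

Candidates with between $1$ and $K-1$ wrong components are excluded by (13). Candidates with $K$ wrong components are excluded because
$$Kr+H(\hat Z_{\mathcal K}|Z)<\rho_0+C(\theta P(\mathcal K)).$$
The average error probability therefore vanishes, and we fix codebooks and binnings for which it does.

*The common randomness.* All terminals learn the messages of blocks $2,\dots,B$. In the error-free run, their entropy per symbol is
$$Kr+H(\hat Z_{\mathcal K})\ge C^*+\tfrac12\ln(1-2\theta)-2\theta .$$
Let every $\Gamma_k$ be this list of messages, replaced by a fresh uniform variable on a large set if a quantized sequence tuple is atypical. Its collision exponent then approaches the entropy. Apply Lemma 9 and let $B\to\infty$. Since $\theta$ is arbitrary and the argument holds for all large $P$, the theorem follows. ∎

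## V. Discussion and Conclusions

With noiseless feedback, no scaling function gives a finite capacity [5], [6]. With independent Gaussian feedback noise of any positive variance, the doubly exponential scale is again the right one. Theorem 6 also shows how the infinite capacity is approached. For fixed $K$ and fixed powers, the best rate of sender $k$ is $\frac12(\ln(1/\nu_k))^+$ up to a bounded term, and all senders attain such rates simultaneously.

The three effects named in the introduction can now be made explicit.

- Let $K=2$, $P_1=P_2=P\ge1$ and $\nu_1=1$. If $\nu_2=1$, the best rate of each sender is $\frac12\ln P+O(1)$. If $\nu_2=1/P$, both senders achieve $\ln P-O(1)$. Thus sender 1 asymptotically doubles its rate although its own link is unchanged.
- In Corollary 8, let $\nu=P^\beta$ with $0\le\beta\le1$ and $P\to\infty$. The common rate, divided by $\frac12\ln P$, tends to $\min\{1,\,1+1/K-\beta\}$. Every sender obtains the full sum capacity, up to a constant, as long as $\nu\le P^{1/K}$.
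- For $K=1$, the cut-set bound $C(P)+C(1/\nu)$ is the Gaussian form of the upper bound in [7]. For $P=\nu\to0$ it diverges, while the capacity stays bounded by Proposition 13.

The exact region at finite powers remains open, and we have not optimized the constant $c_0$. Our converse theorems assume vanishing error probabilities. Correlated feedback noises and feedback encoded by the receiver are not covered.
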